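# The Exploration–Exploitation Pareto Front Is Exponentially More Powerful than Its Scalarisations

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch Bayesian optimisation can draw its recommendations from the Pareto front of the posterior mean and standard deviation, in the hope that a range of trade-offs will cope with objectives of many kinds. We prove that this hope is justified, and that it depends on points of the front that no upper confidence bound selects. Fix a periodic Matérn kernel of any smoothness $\nu>1/2$ and any length scale. We give an algorithm that evaluates only points of the front and adapts to every Hölder objective of order $\alpha\le2$, including objectives far rougher than the model. A logarithmic batch size suffices to match the instance-dependent complexity of a search that knows the smoothness, and the dependence on the batch size is nearly optimal. With exact evaluations and non-degenerate peaks, the regret after $T$ rounds is at most $\exp(-cT/\log^3T)$. In contrast, if $\nu>\max(1,\alpha)$, every algorithm built from upper confidence bounds or expected improvement converges only polynomially on some such function, however its trade-off factors are chosen.

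## 1 Introduction

Bayesian optimisation maximises an expensive function by fitting a Gaussian process (GP) to past evaluations. Most acquisition functions combine two features of the posterior, its mean $\mu$ and its standard deviation $\sigma$. Examples are expected improvement (EI) (Jones et al., 1998) and the upper confidence bound (UCB) $\mu+\sqrt\beta\,\sigma$ (Srinivas et al., 2012). The right balance depends on the objective, which is unknown.

Parallel evaluation allows several balances to be tried at once. Hutter et al. (2012) use several values of $\beta$. Gupta et al. (2018) treat $\mu$ and $\sigma$ as two objectives and select the batch from their Pareto set; see also Bischl et al. (2014), De Ath et al. (2021) and Binois et al. (2021). Gupta et al. argue that this diversity hedges against objectives of very different character. Their analysis, however, assumes that the model is correct and relies on a standard UCB point in every batch. It leaves open whether the front gives any guarantee that its individual strategies cannot.

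Existing GP theory does not settle this question. Bull (2011) obtains worst-case rates in the reproducing kernel Hilbert space (RKHS). Rates of exponential type are known when the objective is drawn from the prior (de Freitas et al., 2012; Tran-The et al., 2021). Berkenkamp et al. (2019) and Ziomek et al. (2024) handle unknown length scales by varying the model. For objectives outside the RKHS, Bogunovic and Krause (2021) and Maran and Szepesvári (2026) give bounds with a misspecification floor. Wynne et al. (2021) obtain polynomial worst-case rates by forcing the design to fill the space, and Dondjio and Karvonen (2026) use locally adaptive kernels. Instance-dependent adaptation to unknown smoothness has instead come from tree search without a GP (Jones et al., 1993; Munos, 2011; Bartlett et al., 2019).

We show that the front of one fixed, misspecified GP already supports such adaptation. The main obstacle is that fast optimisation needs tightly clustered evaluations, and a smooth interpolant of rough, clustered data can oscillate wildly. We prove that the front always contains a point that both makes progress and keeps the interpolant stable. Our contributions are:

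- An algorithm on the Pareto front with an instance-dependent bound that holds simultaneously for all Hölder-type moduli of order at most two (Theorem 1);
- An exponential separation between this algorithm and all algorithms based on linear scalarisation, including EI and adaptive or randomised mixtures of UCB strategies (Theorem 2);
- A lower bound for arbitrary algorithms, showing that our dependence on the batch size is nearly optimal (Theorem 3).

## 2 Problem Statement and Background

We maximise a continuous function $f$ on the torus $\mathbb X=\mathbb R^d/\mathbb Z^d$, with distance $|x-x'|$. Section 6 reduces box constraints to this case. Let $x^*$ be a maximiser, and write $f^*=f(x^*)$ and $\Delta(x)=f^*-f(x)$. An evaluation returns $f(x)$ up to an arbitrary error of size at most $\zeta$, where $\zeta\ge0$ is unknown.

The model is the zero-mean GP with the periodic Matérn kernel

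$$k(x,x')=\sum_{m\in\mathbb Z^d}(\kappa^2+4\pi^2|m|^2)^{-\tau}e^{2\pi i m\cdot(x-x')},\qquad \tau=\nu+d/2. \tag{1}$$

The smoothness $\nu>1/2$ and inverse length scale $\kappa>0$ are arbitrary. We do not assume that $f$ is drawn from this GP or belongs to its RKHS $\mathcal H$.

Given a finite, non-empty design $Z$ with observations $\mathbf y$ and kernel matrix $\mathbf K$, put $\mathbf k(x)=[k(z,x)]_{z\in Z}$. We use the interpolating posterior

$$\mu(x)=\mathbf k(x)^{\mathrm T}\mathbf K^{-1}\mathbf y,\qquad \sigma^2(x)=k(x,x)-\mathbf k(x)^{\mathrm T}\mathbf K^{-1}\mathbf k(x).$$

It is standard (Wendland, 2004) that

$$\sigma(x)=\sup\{v(x):\|v\|_{\mathcal H}\le1,\ v|_Z=0\}, \tag{2}$$

and that $|f-\mu|\le\|f\|_{\mathcal H}\,\sigma$ if $f\in\mathcal H$ and $\zeta=0$.

### 2.1 Batch Bayesian Optimisation

An algorithm with batch size $M$ starts from between $1$ and $M$ points. In each round it selects at most $M$ further points and then observes their values. It may be randomised. Rounds with an empty batch are also counted.

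### 2.2 Smoothness

**Definition 1.** *A modulus of order $\alpha\in(0,2]$ is a function $\omega$ with $\omega(0)=0$, positive on $(0,\infty)$, such that $r^{-\alpha}\omega(r)$ is non-decreasing and $r^{-2}\omega(r)$ is non-increasing. The function $f$ admits $\omega$ if $\|f\|_\infty\le\omega(1)$ and*

$$|f(x+u)-2f(x)+f(x-u)|\le\omega(|u|)\qquad\text{for all }x,u\in\mathbb R^d.$$

For large enough $L$, the modulus $Lr^\alpha$ is admitted by any $\alpha$-Hölder function when $\alpha\le1$, and by any function with an $(\alpha-1)$-Hölder gradient when $\alpha>1$.

### 2.3 Regret

Let $r_T^*$ be the smallest gap $\Delta$ among the points evaluated by the end of round $T$. Let $T_\varepsilon$ be the first $T$ with $r_T^*\le\varepsilon$.

The difficulty of an instance $(f,\omega,\varepsilon)$ is measured at the scales $\ell_j=\sqrt d\,2^{-j}$, $j\ge1$, where $\ell_1$ is the diameter of $\mathbb X$. Define

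$$N_j=\ell_j^{-d}\,\mathrm{vol}\{\Delta\le\omega(\ell_j)\},\qquad J=\min\{j\ge1:\omega(\ell_j)\le\varepsilon\},\qquad S=\sum_{j\le J}N_j. \tag{3}$$

Thus $N_j$ counts the cells of width $\ell_j$ that look near-optimal at that resolution. Sums of this type govern optimistic search with known smoothness (Munos, 2011). In the Lipschitz case they also nearly characterise the cost of finding and certifying an $\varepsilon$-optimal point (Bachoc et al., 2021).

We say that $f$ has *peaks of order $\alpha$* if it admits $Lr^\alpha$ for some $L$, its set $X^*$ of global maximisers is finite, and $\Delta(x)\ge c\,\mathrm{dist}(x,X^*)^\alpha$ for some $c>0$. The numbers $N_j$ are then bounded. There is no restriction on the number of local extrema.

## 3 Linear and Curved Exploration/Exploitation Tradeoffs

A point is *Pareto-optimal* if no other point has both $\mu$ and $\sigma$ at least as large and one of them strictly larger. We write $\mathcal P$ for the closure of the set of such points.

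**Definition 2.** *A point is supported if it maximises $\mu+\sqrt\beta\,\sigma$ for some $\beta\in[0,\infty]$, where $\beta=\infty$ means that it maximises $\sigma$. An algorithm is scalarised if, after its initial design, it evaluates only points that are supported for the current posterior.*

A scalarised algorithm may use a different $\beta$ for each point, chosen in any way from the data and its own randomness. The class includes the GP strategies of Gupta et al. (2018) and all batches formed from them.

It also includes EI. Indeed, EI is a convex function of $(\mu,\sigma)$ whose partial derivatives are positive when $\sigma>0$. Its maximiser has $\sigma>0$, and by convexity it also maximises the tangent plane taken there.

Gupta et al. identify each Pareto-optimal point with some value of $\beta$. This is valid only on the convex part of the front (compare Binois et al., 2021), and the distinction turns out to be decisive.

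For motivation, consider a region where the design has spacing $h$. There $\sigma$ is of order $h^\nu$, while the true uncertainty about $f$ is of order $\omega(h)$. This suggests the *curved strategy*

$$\mu(x)+A\,\omega\big(c\,\sigma(x)^{1/\nu}\big). \tag{4}$$

For $\omega(r)=Lr^\alpha$ with $\alpha<\nu$, the bonus is strictly concave in $\sigma$, so the maximiser need not be supported. It is Pareto-optimal, however, whatever $A$ and $\omega$ may be. One front therefore contains the recommendation appropriate to every smoothness class.

## 4 Multi-Recommendation from the Whole Front

The front also contains the recommendations of badly tuned strategies, which could destabilise the posterior. We remove the harmful ones by a geometric test. Fix $\gamma,q\in(0,1)$ and define

$$\rho(x)=\mathrm{dist}(x,Z),\qquad h(x)=\max_{y\in\mathbb X}\{\rho(y)-\gamma|x-y|\}. \tag{5}$$

The function $h$ is a slowly varying measure of the local spacing. Call $x$ *safe* if $\rho(x)\ge q\,h(x)$.

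The algorithm also takes a positive, non-decreasing sequence $\pi_1,\pi_2,\dots$ with $\sum_b\pi_b^{-1}\le1$ and $\pi_{b+1}\le8\pi_b$. The default is $\pi_b=4b\log^2(b+1)$.

**Algorithm 1: Pareto Sweep**

Evaluate one arbitrary point. For each *epoch* $n=1,2,4,8,\dots$, and each *phase* $b=1,2,\dots$ with $\pi_b\le n$, perform $\lfloor n/\pi_b\rfloor$ rounds as follows.

1. Compute $\mathcal P$ from all the data.
2. For each level $j\ge1$, let the *candidate* $x^j$ maximise $\mu$ over the safe points of $\mathcal P$ with $\ell_{j+1}\le\rho\le\ell_j$. A level with no such point has no candidate.
3. Draw a fresh integer $a$ with $\Pr(a=i)=2^{-|i|}/3$.
4. Evaluate the existing candidates at the levels $2M(b-1)+a+2i$, $i=1,\dots,M$.

### 4.1 Recommendation Set Generation

Small levels are exploratory and large levels are exploitative. Each epoch moves a window of $M$ levels from the first kind towards the second, spending less time at greater depth. This schedule is adapted from SequOOL (Bartlett et al., 2019). The random shift compensates for an offset that depends on the unknown $\alpha$. Empty levels cost no evaluations, so the actual batch size is determined automatically.

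### 4.2 Pruning the Recommendation Set

The safety test keeps new points away from old ones, relative to the local spacing. Using alternate levels keeps the points of one batch away from each other. Regis and Shoemaker (2005) and Wynne et al. (2021) impose related constraints relative to a global scale. Ours is local, and permits geometric clustering around a peak.

## 5 Performance Bounds

Group the levels into blocks $I_b=\{j:2M(b-1)<j\le2Mb\}$. Put $B=\lceil J/2M\rceil$ and $S_b=\sum_{j\in I_b,\,j\le J}N_j$.

**Theorem 1.** *There are $\gamma_0,q_0>0$, depending only on $(d,\nu,\kappa)$, with the following property. Run Algorithm 1 with $\gamma\le\gamma_0$ and $q\le q_0$. Let $\omega$ be any modulus of order $\alpha$ admitted by $f$. For every $\delta\in(0,1)$ and every positive $\varepsilon\ge C\zeta$, with probability at least $1-\delta$,*

$$T_\varepsilon\le C\max_{b\le B}\pi_b\big(S_b+\log(b/\delta)\big). \tag{6}$$

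*Moreover $\mathbb E\,T_\varepsilon\le C\pi_BS$. The constant $C$ depends only on $(d,\nu,\kappa,\gamma,q,\alpha)$.*

**Proof outline.** Complete proofs of all results are in the supplementary material. Lemma 1 shows that safe points produce a graded design. On graded designs, Lemmas 2 and 3 control $\sigma$ and $\mu-f$ by the local spacing. Lemma 4 shows that a suitably tuned curved strategy always passes the safety test. Lemma 5 locates its level, and a packing argument finishes the proof.

For the default sequence the theorem gives

$$\mathbb E\,T_\varepsilon\le C\,S\,(1+J/M)\log^2(2+J/M). \tag{7}$$

Here $J$ is logarithmic in $1/\varepsilon$. Once $M\ge J/2$, the number of rounds is $O(S)$, as though the smoothness had been known.

The next result shows that unsupported points are indispensable.

**Theorem 2.** *Let $\zeta=0$, $\alpha\in(0,2]$ and $\nu>\max(1,\alpha)$. For every $M$ and every scalarised algorithm with batch size $M$, there is a function $f$ with a single peak of order $\alpha$ such that, almost surely,*

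$$r_T^*\ge c\,T^{-\frac{\alpha\nu}{d(\nu-\alpha)}}\qquad\text{for infinitely many }T. \tag{8}$$

*Here $c>0$ depends only on $(d,\nu,\kappa,\alpha,M)$. The same bound holds for the gap of any point, supported or not, that the algorithm reports after round $T$.*

**Proof outline.** Until it finds a hidden bump, the algorithm sees a smooth function. Unless it has already made polynomially many evaluations, a large $\beta$ sends it to the emptiest parts of the domain. A small $\beta$ prevents it from searching a slope that the model has already resolved. We hide the next bump on such a slope, and repeat at all scales.

Theorem 2 remains true if the kernel amplitude is re-estimated in every round, and if $\kappa$ is re-estimated within a fixed compact subset of $(0,\infty)$.

Finally, the factor $J/M$ in (7) cannot be removed by any method.

**Theorem 3.** *Let $\zeta=0$. For every $M$ and every algorithm with batch size $M$, there are instances $(f,\omega,\varepsilon)$, with $f$ admitting $\omega(r)=Lr$ and with $J$ arbitrarily large, such that*

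$$\Pr(T_\varepsilon\ge c\,SJ/M)\ge1/2.$$

*The constant $c>0$ depends only on $d$.*

The worst-case ratio of rounds to $S$ therefore falls linearly with the batch size, up to the factor $\log^2(2+J/M)$.

## 6 Examples

**Corollary 1.** *Let $\zeta=0$, and run Algorithm 1 as in Theorem 1 with the default sequence. The following hold almost surely for all large $T$. Constants may depend on $f$ and $M$, and $\tilde O$ hides powers of $\log T$.*

*(a) If $f$ has peaks of some order $\alpha\in(0,2]$, then $r_T^*\le\exp(-cT/\log^3T)$.*

*(b) If $f$ admits $Lr^\alpha$, then $r_T^*=\tilde O(T^{-\alpha/d})$.*

*(c) If $f\in\mathcal H$, then every maximiser of $\mu$ after round $T$ has gap $\tilde O(T^{-\nu/d})$.*

Part (c) matches the minimax rate of Bull (2011) up to logarithms, so little is lost when the model is correct. Rates like (a) and (b) are known for tree search, under weaker local assumptions (Bartlett et al., 2019). What is new is that the front of a single GP attains all three, while its scalarisations cannot.

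**The Matérn-5/2 kernel.** Part (a) covers every $C^2$ function whose global maxima have non-singular Hessians. It also covers every Lipschitz function with finitely many conical global maxima. On one function of the latter kind, Theorem 2 limits any given scalarised algorithm to the rate $T^{-5/(3d)}$. Algorithm 1 converges almost exponentially on that same function, with the same kernel and batch size.

**Box constraints.** To maximise $g$ on $[0,1]^d$, apply the algorithm to

$$f(x)=g(\sin^2\pi x_1,\dots,\sin^2\pi x_d).$$

This substitution is smooth and onto, so it preserves the Hölder classes of Section 2.2. An interior peak of $g$ becomes $2^d$ peaks of the same order.

**Gaussian noise.** Suppose each observation averages $m$ replicates with noise variance $v$. With probability at least $1-\delta$, all errors in the first $T$ rounds are at most

$$\zeta=\sqrt{2v\log(2(MT+1)/\delta)/m}.$$

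On this event the run agrees with one whose errors are clipped at $\zeta$, to which Theorem 1 applies.

## 7 Conclusion

The Pareto front of a fixed Matérn posterior contains enough strategies to optimise functions of unknown roughness at nearly the known-smoothness rate, and a batch absorbs the remaining cost of adaptation. Varying $\beta$ cannot achieve this, because the necessary points lie on the non-convex part of the front.

Our upper bound uses a periodic kernel and the pruning rule of Section 4.2, rather than the random sub-sampling of Gupta et al. It counts evaluations and rounds, assumes exact optimisation over the front, and has constants that may be very large in high dimension. We leave open the Euclidean kernel on a domain with boundary, and instance-optimal allocation of replicates under noise.

## References

F. Bachoc, T. Cesari and S. Gerchinovitz. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. *NeurIPS*, 2021.

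P. Bartlett, V. Gabillon and M. Valko. A simple parameter-free and adaptive approach to optimization under a minimal local smoothness assumption. *ALT*, 2019.

F. Berkenkamp, A. Schoellig and A. Krause. No-regret Bayesian optimization with unknown hyperparameters. *JMLR*, 2019.

M. Binois, N. Collier and J. Ozik. A portfolio approach to massively parallel Bayesian optimization. arXiv:2110.09334, 2021.

B. Bischl, S. Wessing, N. Bauer, K. Friedrichs and C. Weihs. MOI-MBO: multiobjective infill for parallel model-based optimization. *LION*, 2014.

I. Bogunovic and A. Krause. Misspecified Gaussian process bandit optimization. *NeurIPS*, 2021.

A. Bull. Convergence rates of efficient global optimization algorithms. *JMLR*, 2011.

G. De Ath, R. Everson, A. Rahat and J. Fieldsend. Greed is good: exploration and exploitation trade-offs in Bayesian optimisation. *ACM TELO*, 2021.

N. de Freitas, A. Smola and M. Zoghi. Exponential regret bounds for Gaussian process bandits with deterministic observations. *ICML*, 2012.

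O. Dondjio and T. Karvonen. Bayesian optimization for inhomogeneous functions via locally adaptive kernels. arXiv:2611.30653, 2026.

S. Gupta, A. Shilton, S. Rana and S. Venkatesh. Exploiting strategy-space diversity for batch Bayesian optimisation. *AISTATS*, 2018.

T. Hangelbroek. The penalized Lebesgue constant for surface spline interpolation. *Proc. AMS*, 2012.

T. Hangelbroek, F. Narcowich and J. Ward. Kernel approximation on manifolds I: bounding the Lebesgue constant. *SIAM J. Math. Anal.*, 2010.

F. Hutter, H. Hoos and K. Leyton-Brown. Parallel algorithm configuration. *LION*, 2012.

S. Jaffard. Propriétés des matrices « bien localisées » près de leur diagonale et quelques applications. *Ann. Inst. H. Poincaré C*, 1990.

D. Jones, C. Perttunen and B. Stuckman. Lipschitzian optimization without the Lipschitz constant. *JOTA*, 1993.

D. Jones, M. Schonlau and W. Welch. Efficient global optimization of expensive black-box functions. *J. Global Optim.*, 1998.

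D. Maran and C. Szepesvári. Sharper guarantees for misspecified kernelized bandit optimization. arXiv:2605.05967, 2026.

R. Munos. Optimistic optimization of a deterministic function without the knowledge of its smoothness. *NeurIPS*, 2011.

R. Regis and C. Shoemaker. Constrained global optimization of expensive black box functions using radial basis functions. *J. Global Optim.*, 2005.

N. Srinivas, A. Krause, S. Kakade and M. Seeger. Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. *IEEE Trans. Inf. Theory*, 2012.

E. Stein. *Harmonic Analysis*. Princeton University Press, 1993.

H. Tran-The, S. Gupta, S. Rana and S. Venkatesh. Bayesian optimistic optimisation with exponentially decaying regret. *ICML*, 2021.

H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2004.

G. Wynne, F.-X. Briol and M. Girolami. Convergence guarantees for Gaussian process means with misspecified likelihoods and smoothness. *JMLR*, 2021.

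J. Ziomek, M. Adachi and M. Osborne. Bayesian optimisation with unknown hyperparameters: regret bounds logarithmically closer to optimal. *NeurIPS*, 2024.

---

# Supplementary Material

Functions and designs are extended periodically to $\mathbb R^d$ when convenient. Unnumbered constants $c,C$ may change from line to line. They depend only on $(d,\nu,\kappa)$ unless stated otherwise. Every modulus of order $\alpha$ is continuous and strictly increasing, and satisfies

$$\lambda^\alpha\omega(r)\le\omega(\lambda r)\le\lambda^2\omega(r)\qquad(\lambda\ge1).$$

## A Geometry of the Design

Call a design *graded* if $|z-z'|\ge q\min\{h(z),h(z')\}$ for all distinct points $z,z'$ of its periodic extension.

**Lemma 1.**

*(a) The function $h$ is positive and $\gamma$-Lipschitz, satisfies $\rho\le h\le\ell_1$, and does not increase when points are added. Every $x$ has a companion $y$ with $h(x)\le h(y)=\rho(y)$ and $|x-y|\le h(y)/\gamma$.*

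*(b) If $q\le1/\sqrt d$, every design produced by Algorithm 1 is graded.*

*(c) If $f$ admits $\omega$, then for every integer $m\ge1$,*

$$\Delta(y)\le(1+1/m)\Delta(x)+m\,\omega(|x-y|).$$

**Proof.** (a) The first assertions follow from (5). Positivity at design points uses $\gamma<1$. If $y$ attains the maximum in (5), then

$$\rho(y)=h(x)+\gamma|x-y|\ge h(y)\ge\rho(y),$$

so $y$ is a companion.

(b) If $z'$ is selected in a later round than $z$, then $|z-z'|\ge\rho(z')\ge qh(z')$ at the time of selection. If they are selected together, their levels differ by at least two, so we may assume $\rho(z)\ge2\rho(z')$. Then $|z-z'|\ge\rho(z)-\rho(z')\ge qh(z')$. These inequalities persist because $h$ does not increase. Two periodic copies of one point are at distance at least $1\ge q\ell_1$.

(c) Put $a_i=\Delta(x-i(y-x))$ and $w=\omega(|x-y|)$. The bound on second differences gives $a_{i-1}-a_i\ge a_{-1}-a_0-iw$. Sum over $i=1,\dots,m$ and use $a_m\ge0$. This gives $a_{-1}-a_0\le a_0/m+(m+1)w/2$. □

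Part (c) implies $\Delta(y)\le\omega(|y-x^*|)$. Hence $\Delta\le\omega(\ell_1)$ everywhere, and $N_j\ge c$ for all $j$.

## B The Posterior Standard Deviation

Let $\psi$ be smooth and supported in the unit ball, and let $r\le1/2$. The Fourier coefficients of $\psi((\cdot-x)/r)$ have size $r^d|\hat\psi(2\pi rm)|$. Since $\hat\psi$ decays rapidly, (1) gives

$$\|\psi((\cdot-x)/r)\|_{\mathcal H}\le C_\psi r^{-\nu}. \tag{9}$$

The constant is controlled by finitely many derivatives of $\psi$.

**Lemma 2.** *There are constants $c_1,C,K_0$ such that the following hold for every design.*

*(a) $\sigma\ge c_1\rho^\nu$.*

*(b) Divide a cube $Q\subset\mathbb R^d$ of side $r$ into $K^d$ congruent cubic cells, with $K\ge K_0$. If at least one eighth of the cells contain a design point, then $\sigma(x)\le Cr^{\nu-1/2}|x-z|^{1/2}$ for every $x\in Q$ and every design point $z\in Q$.*

*(c) If $\gamma\le2/(5K_0\sqrt d)$, then $\sigma\le Ch^{\nu-1/2}\rho^{1/2}$.*

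**Proof.** (a) Apply (2) and (9) to a bump centred at $x$ with radius $\rho(x)/\sqrt d$.

(b) We use the norming-set argument of scattered data approximation (Wendland, 2004). Let $\|v\|_{\mathcal H}\le1$ and $v|_Z=0$. Write $v=v_1+v_2$, where $v_1$ contains the frequencies $|m|\le1/r$, and put $n=\lfloor\nu\rfloor+1$. Cauchy–Schwarz on the Fourier series gives

$$\|D^nv_1\|_\infty\le Cr^{\nu-n},\qquad\|v_2\|_\infty\le Cr^\nu,\qquad[v_2]_{1/2}\le Cr^{\nu-1/2},$$

where $[\cdot]_{1/2}$ is the Hölder seminorm. Let $p$ be the Taylor polynomial of $v_1$ of degree $n-1$ at the centre of $Q$. On $Q$ we then have $|v-p|\le Cr^\nu$ and $[v-p]_{1/2}\le Cr^{\nu-1/2}$.

There is $c_0>0$ such that every non-zero polynomial $p$ of degree less than $n$ satisfies

$$\mathrm{vol}\{x\in Q:|p(x)|\le c_0\sup\nolimits_Q|p|\}<\mathrm{vol}(Q)/8.$$

Otherwise, rescaling and compactness would give a non-zero polynomial vanishing on a set of positive measure. Equivalence of norms also gives $\sup_Q|\nabla p|\le Cr^{-1}\sup_Q|p|$. For large $K_0$, therefore, $p$ oscillates by at most $(c_0/2)\sup_Q|p|$ on each cell.

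It follows that some design point $z'\in Q$ has $|p(z')|\ge(c_0/2)\sup_Q|p|$. As $v(z')=0$, we obtain $\sup_Q|p|\le Cr^\nu$. Hence $[v]_{1/2}\le Cr^{\nu-1/2}$ on $Q$. Now use $v(z)=0$ and (2).

(c) Take the cube centred at $x$ with $K_0^d$ cells of side $5h(x)$. Each cell centre $y$ has $\rho(y)\le h(y)\le2h(x)$, so each cell contains a design point. The design point nearest to $x$ is also in the cube. Apply (b). □

Put $s=(\sigma/c_1)^{1/\nu}$. Under the condition in (c), there is $C_1\ge1$, independent of $\gamma$ and $q$, such that

$$\rho\le s\le C_1h\,(\rho/h)^{1/(2\nu)}\le C_1h. \tag{10}$$

We set $q_0=\min\{(e^2C_1)^{-2\nu},\,1/\sqrt d\}$.

## C The Posterior Mean on a Graded Design

For kernels of integer Sobolev order, Hangelbroek et al. (2010) prove stability of interpolation on quasi-uniform designs. Hangelbroek (2012) treats surface splines when the spacing grows sublinearly. We need linear growth of the spacing, and we allow real $\tau$, for which the underlying operator is non-local. Step 3 below uses a commutator induction in the spirit of Jaffard (1990).

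**Lemma 3.** *There is $\gamma_0>0$, depending only on $(d,\nu,\kappa)$, such that the following holds for $\gamma\le\gamma_0$. If the design is graded and $f$ admits $\omega$, then*

$$|\mu(x)-f(x)|\le C_2\big(\omega(h(x))+\zeta\big)\qquad\text{for all }x.$$

*The constant $C_2$ depends only on $(d,\nu,\kappa,\gamma,q)$.*

**Proof.** In this proof $C$ is independent of $\gamma$ and $q$, while $C'$ may depend on both. Write $\|\cdot\|_\tau$ for the norm of $H^\tau(\mathbb R^d)$, and $B_R$ for the open ball of radius $R$ about the origin. Put $W=\omega+\zeta$.

Fix a smooth, even probability density $\varphi$ supported in $B_1$. Let $\varphi_r=r^{-d}\varphi(\cdot/r)$ and $f_r=\varphi_r*f$. Evenness gives $|f-f_r|\le\omega(r)/2$. Fix also a smooth $\psi:\mathbb R^d\to[0,1]$ that equals $1$ on $B_1$ and is supported in $B_2$. Define

$$e_x(y)=(\mu-f_{h(x)})(x+h(x)y),\qquad E=\sup_x\frac{\|\psi e_x\|_\tau}{W(h(x))}.$$

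The number $E$ is finite, because $\mu\in\mathcal H$ and $h$ is bounded away from zero. Sobolev embedding gives

$$|\mu(x)-f(x)|\le C(E+1)W(h(x)). \tag{11}$$

Put $R=1/(4\gamma)$ and assume $R\ge4$. We shall prove that $E\le CE/R+C'$. For sufficiently small $\gamma_0$ this gives $E\le2C'$, and the lemma follows from (11).

Fix $x$ and put $r=h(x)$. By homogeneity we may assume $W(r)=1$. Let $Z'=\{y:x+ry\in Z\}$. We have $h(x+ry)\le r(1+\gamma|y|)$ everywhere, and $r/2\le h(x+ry)\le3r/2$ on $B_{2R}$. Thus $Z'\cap B_{2R}$ is $q/2$-separated, and every point of $B_{2R}$ is within $3/2$ of $Z'$.

Let $P$ be the Fourier multiplier with symbol $p(\xi)=(\kappa^2r^2+|\xi|^2)^\tau$. As $r\le\ell_1$, we have $|\langle Pu,v\rangle|\le C\|u\|_\tau\|v\|_\tau$. Away from the origin, the convolution kernel of $P$ is a function satisfying

$$|K_P(y)|\le C|y|^{-d-2\tau}. \tag{12}$$

For $\kappa r=1$, this is the standard kernel estimate for a symbol of order $2\tau$ (Stein, 1993, Chapter VI, Section 4). Scaling gives the same constant for every $r$.

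*Step 1: the local error.* Define

$$g=\sum_{z\in Z'\cap B_{2R}}e_x(z)\,\psi(8(\cdot-z)/q),\qquad u=e_x-g,\qquad\chi(y)=\psi(2y/R).$$

Since $\mu$ interpolates the observations, $|e_x(z)|\le1$ on $Z'$. The bumps in $g$ have disjoint supports. Hence $u$ vanishes on $Z'\cap B_{2R}$, $\|g\|_\infty\le1$, and $\|g\|_\tau+\|Pg\|_\infty\le C'$. We claim that

$$|u(y)|\le C(E+1)(1+\gamma|y|)^2, \tag{13}$$

$$\|\chi u\|_\tau\le CR^dE+C', \tag{14}$$

$$Pu=(\text{point masses on }Z')+F,\qquad\|F\|_\infty\le C'. \tag{15}$$

Inequality (13) follows from (11) and the growth bounds on $h$ and $\omega$.

For (14), cover $B_R$ by $O(R^d)$ members of a fixed smooth lattice partition of unity, each supported in a ball of radius $1/2$. Let $a$ be one of the centres, and put $x'=x+ra$ and $r'=h(x')\in[r/2,3r/2]$. On that ball,

$$e_x(y)=(\psi e_{x'})\big((y-a)r/r'\big)+(f_{r'}-f_r)(x+ry).$$

The first term has $H^\tau$ norm at most $CE$. The second has derivatives of each fixed order bounded by $C$, because

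$$f_{r'}-f_r=\varphi_{r'}*(f-f_r)-\varphi_r*(f-f_{r'}).$$

Summing over the partition, multiplying by $\chi$ and subtracting $\chi g$ gives (14).

For (15), note that $\mu$ is a linear combination of kernel translates. By (1), $P[\mu(x+r\cdot)]$ is a sum of point masses on $Z'$. Also $P[f_r(x+r\cdot)]=(P\varphi)*f(x+r\cdot)$. The function $P\varphi$ is even, has integral $(\kappa r)^{2\tau}$, and is bounded by $C(1+|y|)^{-d-2\tau}$ by (12). Therefore

$$\|P[f_r(x+r\cdot)]\|_\infty\le\tfrac12\int\omega(r|y|)\,|P\varphi(y)|\,dy+(\kappa r)^{2\tau}\omega(1)\le C\omega(r),$$

where both terms are bounded using $2\tau>2$. This proves (15).

*Step 2: coercivity.* Let $V$ be the closed subspace of $H^\tau(\mathbb R^d)$ consisting of functions that vanish on $Z'$ and outside $B_R$. Then $\chi u\in V$. We claim that

$$\langle Pv,v\rangle\ge c\|v\|_\tau^2\qquad(v\in V). \tag{16}$$

Tile $\mathbb R^d$ by closed cubes $Q$ of side $3$. Each contains a zero of $v$. Sobolev embedding on each cube gives $\sum_Q\sup_Q|w|^2\le C\|w\|_\tau^2$ for all $w\in H^\tau$.

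Split $v=v_1+v_2$, where $v_1$ contains the frequencies $|\xi|\le\eta\le1$. Using the zero of $v$ in $Q$, we obtain $\sup_Q|v_1|\le\sup_Q|v_2|+C\sup_Q|\nabla v_1|$. Summing squares gives

$$\|v_1\|_{L^2}^2\le C\|v_2\|_\tau^2+C\eta^2\|v_1\|_{L^2}^2.$$

Fix $\eta$ small enough to absorb the last term. Then $\|v\|_\tau^2\le C\|v_2\|_\tau^2\le C\int|\xi|^{2\tau}|\hat v|^2$, which proves (16).

*Step 3: a localised dual function.* Choose $v_0$ with $\|v_0\|_\tau=1$ such that the functional $\mathcal L(v)=\langle\psi v,v_0\rangle_{H^\tau}$ satisfies $\mathcal L(\chi u)=\|\psi u\|_\tau$. This is possible because $\psi\chi=\psi$. By (16), there is $G\in V$ with

$$\langle PG,v\rangle=\mathcal L(v)\quad(v\in V),\qquad\|G\|_\tau\le C.$$

We show by induction on $n$ that

$$\|y_i^nG\|_\tau\le C\qquad(1\le i\le d,\ 0\le n\le d+1). \tag{17}$$

The space $V$ is closed under multiplication by polynomials. Leibniz's rule in Fourier space gives

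$$P(y_i^nG)=y_i^nPG+\sum_{l=1}^nP_{n,l}(y_i^{n-l}G),$$

where the symbol of $P_{n,l}$ is a constant multiple of $\partial_i^lp$. Since $l\le d+1<2\tau$,

$$|\partial_i^lp(\xi)|\le C(\kappa^2r^2+|\xi|^2)^{\tau-l/2}\le C(1+|\xi|^2)^\tau.$$

Pair the identity with $v=y_i^nG$. The first term on the right becomes $\mathcal L(y_i^nv)$. This is at most $C\|v\|_\tau$, because $y_i^n\psi$ is a fixed smooth function of compact support. By (16),

$$\|y_i^nG\|_\tau\le C\Big(1+\sum_{l<n}\|y_i^lG\|_\tau\Big),$$

and (17) follows.

By Cauchy–Schwarz, (17) implies $\|G\|_{L^1}\le C$. Now put $\chi_1(y)=\psi(8y/R)$. We can write

$$(1-\chi_1)G=\sum_i\frac{(1-\chi_1)\,y_i^{d+1}}{\sum_ly_l^{2d+2}}\;y_i^{d+1}G.$$

Each fraction, together with its derivatives of any fixed order, is $O(R^{-d-1})$. Thus

$$\|(1-\chi_1)G\|_\tau\le CR^{-d-1}. \tag{18}$$

*Step 4: absorption.* By the definition of $G$,

$$\|\psi u\|_\tau=\langle P(\chi u),(1-\chi_1)G\rangle+\langle P(\chi u),\chi_1G\rangle.$$

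The first term is at most $CE/R+C'$, by (14) and (18).

For the second, write $P(\chi u)=Pu-P((1-\chi)u)$. On $B_{R/3}$, inequalities (12) and (13) give

$$|P((1-\chi)u)|\le C(E+1)\int_{|y|\ge R/2}|y|^{-d-2\tau}(1+\gamma|y|)^2\,dy\le C(E+1)R^{-2\tau}.$$

The function $\chi_1G$ is continuous, is supported in $B_{R/4}$, and vanishes on $Z'$. The point masses in (15) therefore contribute nothing. To justify this pairing, mollify $\chi_1G$; the mollifications converge both uniformly and in $H^\tau$. The second term is consequently at most

$$\big(C'+C(E+1)R^{-2\tau}\big)\|G\|_{L^1}\le CE/R+C'.$$

Adding back $\psi g$ gives $\|\psi e_x\|_\tau\le CE/R+C'$. Taking the supremum over $x$ completes the proof. □

We decrease $\gamma_0$, if necessary, so that Lemma 2(c) also applies.

## D Proofs of Theorem 1 and Corollary 1

In this section $\gamma\le\gamma_0$, $q\le q_0$, and all designs are graded. Constants may also depend on $\gamma$, $q$ and the order of the modulus.

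**Lemma 4.** *Let $f$ admit a modulus $w$ of order $\alpha'$, and put*

$$\Psi=\max_x\{w(h(x))-2\Delta(x)\}.$$

*There is $C_3\ge1$, depending on $w$ only through $\alpha'$, with the following property. If $\Psi\ge C_3\zeta$, then some safe Pareto-optimal point $\hat x$ satisfies*

$$\Delta(\hat x)+\Psi\le C_3\,w(h(\hat x)).$$

**Proof.** Set

$$m=\lceil1/\alpha'\rceil,\qquad\theta=1+1/m,\qquad D=m\gamma^{-2}+C_2,$$

$$A=(m+1)(D+6C_2),\qquad C_3=AC_1^2+3C_2.$$

Then $A-D-6C_2=A/\theta\ge1$. Let $\hat x$ maximise the curved acquisition function $U=\mu+Aw(s)$. It is Pareto-optimal, because $U$ is strictly increasing in both $\mu$ and $\sigma$. Write $\hat h,\hat s,\hat\Delta$ for the values of $h,s,\Delta$ at $\hat x$.

Take any $x$ and its companion $y$. By (10), $s(y)\ge h(y)$. Lemmas 1 and 3 give

$$U(y)\ge f^*-\theta\Delta(x)+(A-D)\,w(h(y))-C_2\zeta.$$

Lemma 3 also gives

$$U(\hat x)\le f^*-\hat\Delta+Aw(\hat s)+C_2w(\hat h)+C_2\zeta.$$

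Put $Y=Aw(\hat s)+C_2w(\hat h)+2C_2\zeta$. As $U(y)\le U(\hat x)$ and $h(x)\le h(y)$,

$$(A-D)\,w(h(x))-\theta\Delta(x)\le Y-\hat\Delta\qquad\text{for all }x. \tag{19}$$

In particular $\Psi\le Y-\hat\Delta$. Since $\Psi\ge w(h(x^*))>0$, we also have $\hat\Delta\le Y$.

By (10), $w(\hat s)\le C_1^2w(\hat h)$. If $w(\hat h)<\zeta$, then $\Psi\le Y<C_3\zeta$, contrary to assumption. Hence $\zeta\le w(\hat h)$ and

$$Y\le Aw(\hat s)+3C_2w(\hat h)\le C_3w(\hat h).$$

This proves the stated inequality.

To prove safety, take $x=\hat x$ in (19):

$$(A-D)\,w(\hat h)\le Y+(\theta-1)\hat\Delta\le\theta Y\le\theta Aw(\hat s)+6C_2w(\hat h).$$

Thus $w(\hat s)\ge\theta^{-2}w(\hat h)$. Since $w$ has order $\alpha'$, it follows that

$$\hat s\ge\theta^{-2/\alpha'}\hat h\ge e^{-2}\hat h.$$

This last bound does not depend on $\alpha'$. By (10), $\rho(\hat x)\ge(e^2C_1)^{-2\nu}\hat h\ge q\hat h$. □

Now let $f$ admit $\omega$ of order $\alpha$. Take $C_3$ for the order $\alpha/2$, put $\Gamma=16C_3$, and define

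$$w_j(r)=\omega(r)+\Gamma\,\omega(\ell_j)(r/\ell_j)^{\alpha/2}.$$

Each $w_j$ is a modulus of order $\alpha/2$ admitted by $f$. Call level $j$ *settled* if

$$w_j(h(x))-2\Delta(x)\le\omega(\ell_j)\qquad\text{for all }x. \tag{20}$$

A settled level stays settled, since $h$ does not increase. Taking $x=x^*$ in (20) gives $h(x^*)\le\ell_j$. The design point nearest to $x^*$ then has gap at most $\omega(\ell_j)$. It therefore suffices to settle level $J$.

**Lemma 5.** *Let $j$ be the smallest unsettled level, and suppose $\omega(\ell_j)\ge C_3\zeta$. Then some level $j'$ with $|j'-j|\le C$ has a candidate $x'$ satisfying*

$$\rho(x')\ge c\,\ell_j,\qquad\Delta(x')\le C\,\omega(\ell_j). \tag{21}$$

**Proof.** Apply Lemma 4 to $w_j$. It gives a safe Pareto-optimal point $\hat x$ such that, with $\hat h=h(\hat x)$,

$$\Delta(\hat x)+\omega(\ell_j)<C_3w_j(\hat h). \tag{22}$$

If $\hat h\le\ell_j$, then $w_j(\hat h)\le(1+\Gamma)\omega(\ell_j)(\hat h/\ell_j)^{\alpha/2}$. So (22) forces $\hat h\ge c\ell_j$.

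If $\hat h\ge2\ell_j$, choose $i<j$ with $\ell_i\le\hat h\le2\ell_i$. This is possible because $\hat h\le\ell_1$. Level $i$ is settled, so

$$2\Delta(\hat x)\ge w_i(\hat h)-\omega(\ell_i)\ge\Gamma\omega(\ell_i)\ge4C_3\,\omega(\hat h).$$

On the other hand, $w_j(\hat h)\le\omega(\hat h)\big(1+\Gamma(\ell_j/\hat h)^{\alpha/2}\big)$. Together with (22), these inequalities give $\hat h\le\Gamma^{2/\alpha}\ell_j$.

In all cases, therefore, $c\ell_j\le\hat h\le C\ell_j$. As $q\hat h\le\rho(\hat x)\le\hat h$, the point $\hat x$ is eligible at a level $j'$ with $|j'-j|\le C$. The candidate $x'$ at that level satisfies

$$\mu(x')\ge\mu(\hat x),\qquad\rho(x')\ge c\ell_j,\qquad h(x')\le\rho(x')/q\le C\ell_j.$$

Applying Lemma 3 at both points, and then (22), gives $\Delta(x')\le\Delta(\hat x)+C\omega(\ell_j)\le C\omega(\ell_j)$. □

**Proof of Theorem 1.** If $J=1$, every point is $\varepsilon$-optimal. Otherwise $\omega(\ell_J)>\varepsilon/4$, so Lemma 5 applies to all $j\le J$ when $\varepsilon\ge4C_3\zeta$.

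Call a round *$j$-useful* if $j$ is the smallest unsettled level and a point satisfying (21) is evaluated. Choose one such point from each $j$-useful round. These points are $c\ell_j$-separated, and we may assume $c\le1$. By Lemma 1(c), the disjoint balls of radius $c\ell_j/2$ around them lie in

$$\{\Delta\le C\omega(\ell_j)\}\subset\{\Delta\le\omega(\ell_{\max(j-k_0,1)})\},$$

where $k_0$ is a constant. Comparing volumes, there are at most $CN_{\max(j-k_0,1)}$ rounds that are $j$-useful.

Let $\Lambda=\max_{b\le B}\pi_b(S_b+\log(b/\delta))$. For $b-k_0\le b'\le b\le B$ we have $S_{b'}\le\Lambda/\pi_{b'}\le8^{k_0}\Lambda/\pi_b$. Hence at most $C_4\Lambda/\pi_b$ rounds are useful for levels $j\le J$ in $I_b$.

Consider the first epoch with $n\ge C_5\Lambda$, where $C_5$ is a large constant. Since $S_b\ge c$, every phase $b\le B$ occurs in this epoch, and its length satisfies $t_b\ge C_5\Lambda/(2\pi_b)$.

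Suppose that all levels in earlier blocks are settled when phase $b$ begins. As long as some level $j\le J$ in $I_b$ is unsettled, Lemma 5 supplies a candidate whose level is within a constant of $I_b$. This level is determined before the shift $a$ is drawn, and some shift of bounded size includes it in the batch. Each such round is therefore useful with conditional probability at least a constant $p>0$.

Choose $C_5$ so large that

$$pt_b\ge2C_4\Lambda/\pi_b,\qquad pt_b/8\ge1+2\log(b/\delta).$$

By stochastic domination and the Chernoff bound, the probability that the phase leaves some level $j\le J$ of $I_b$ unsettled is at most

$$\Pr\big(\mathrm{Bin}(t_b,p)\le pt_b/2\big)\le e^{-pt_b/8}\le\delta/(eb^2).$$

These probabilities sum to less than $\delta$. With probability at least $1-\delta$, level $J$ is therefore settled by the end of the epoch.

Epoch $n$ has at most $n$ rounds, so at most $2n\le4C_5\Lambda$ rounds have elapsed. This proves (6). Finally, $\log B\le J\le CS$, so $\Lambda\le C\pi_B(S+\log(1/\delta))$. Integrating the tail gives the bound in expectation. □

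**Proof of Corollary 1.** For each $J\ge2$, apply Theorem 1 with $\varepsilon=\omega(\ell_J)$ and $\delta=J^{-2}$. By the Borel–Cantelli lemma, its conclusion holds for all large $J$ almost surely.

In case (a), the $N_j$ are bounded, so accuracy $L\ell_J^\alpha$ is reached within $CJ\log^3J$ rounds. In case (b), $N_j\le\ell_j^{-d}$, so it is reached within $C2^{Jd}J\log^2J$ rounds. Inverting these bounds proves both claims.

In case (c), $f$ is $1/2$-Hölder. For each $J$, choose $\omega(r)=L_Jr^{1/2}$ with $L_J$ so large that $f$ admits $\omega$ and $\max\Delta\le\omega(\ell_J)$. The proof of Theorem 1 settles level $J$ within $C2^{Jd}J\log^2J$ rounds, with $C$ independent of $L_J$. From then on, (20) gives $w_J(h)\le3\omega(\ell_J)$, and hence $h\le\ell_J$ everywhere. By (10), $|f-\mu|\le C\|f\|_{\mathcal H}\ell_J^\nu$. This proves (c). □

## E Proof of Theorem 2

**The construction.** Fix a smooth $\vartheta:\mathbb R^d\to[0,1]$ supported in the open unit ball. Choose it to equal $1$ on $B(0,1/4)$ and to equal $1-y_1$ near $y^\circ=(1/2,0,\dots,0)$.

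Let $Q_0\subset B(0,3/4)$ be a half-open cube of side $\varrho$, centred at $y^\circ$, on which $\vartheta=1-y_1$. Divide it into $K^d$ congruent half-open cells. Let $\mathcal U$ be the set of their centres, and put $\lambda=\varrho/(2K)$. The constants $\varrho$ and $K$ are chosen below, in that order. For $u\in\mathcal U$ define

$$g_u(y)=\vartheta(y)+(2-\vartheta(y))\,\vartheta((y-u)/\lambda).$$

Then $0\le g_u\le2$. Also $g_u=2$ on $B(u,\lambda/4)$, and $g_u=\vartheta$ outside the cell of $u$.

Choose $t\in(0,\lambda/4]$ with $t^\alpha\le1/2$ and $t^{\nu-\alpha}\le\lambda^\nu/2$. Let $u_0,u_1,\dots$ be independent and uniform on $\mathcal U$. Put

$$\eta_i=t^i/4,\qquad z_0=0,\qquad z_{i+1}=z_i+\eta_iu_i,\qquad f(x)=\sum_{i\ge0}\eta_i^\alpha\,g_{u_i}\Big(\frac{x-z_i}{\eta_i}\Big).$$

The balls $D_i=B(z_i,\eta_i)$ are nested. The $i$th summand is supported in $D_i$ and equals $2\eta_i^\alpha$ on $D_{i+1}$. Thus $0\le f\le4$, and the unique maximiser is $x^*=\lim z_i$.

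On $D_i\setminus D_{i+1}$ we have

$$\eta_{i+1}/4\le|x-x^*|\le2\eta_i,\qquad2\eta_{i+1}^\alpha\le\Delta(x)\le4\eta_i^\alpha,\qquad|\nabla^2f(x)|\le C\lambda^{-2}\eta_i^{\alpha-2}.$$

Hence $\Delta(x)$ is comparable to $|x-x^*|^\alpha$ on $\mathbb X$, and the Hessian is $O(|x-x^*|^{\alpha-2})$. A second difference at $x$ with step $v$ is therefore $O(|v|^\alpha)$: use the first fact if $|x-x^*|\le2|v|$, and the second otherwise. So $f$ has a single peak of order $\alpha$.

**The function visible at stage $i$.** Define

$$F_i(x)=\sum_{l<i}\eta_l^\alpha\,g_{u_l}\Big(\frac{x-z_l}{\eta_l}\Big)+\eta_i^\alpha\,\vartheta\Big(\frac{x-z_i}{\eta_i}\Big),\qquad Q=z_i+\eta_iQ_0.$$

The function $F_i$ depends only on $u_0,\dots,u_{i-1}$, and $0\le F_i\le4$. Outside the cell of $Q$ corresponding to $u_i$, we have $f=F_i$ and $\Delta\ge\eta_i^\alpha$. On $Q$, the function $F_i$ is affine, with slope $-\eta_i^{\alpha-1}$ in the first coordinate.

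By (9) and the choice of $t$,

$$\|F_i\|_{\mathcal H}\le C\eta_i^{\alpha-\nu}+C\lambda^{-\nu}\sum_{l<i}\eta_l^{\alpha-\nu}\le C_6\,\eta_i^{\alpha-\nu}=:H_i.$$

The constant $C_6$ is independent of $\varrho$, $K$ and $t$.

Any $n$ points leave some point of $\mathbb X$ at distance at least $cn^{-1/d}$. Lemma 2(a) then gives $\sigma_{\max}:=\max\sigma\ge cn^{-\nu/d}$. For large $i$, let $T_i$ be the largest integer with $M(T_i+1)\le c'H_i^{d/\nu}$. If $c'$ is small enough, then

$$\sigma_{\max}\ge8/H_i\quad\text{throughout the first }T_i\text{ rounds}. \tag{23}$$

**At least half of the cells are missed.** Run the algorithm on $F_i$ for $T_i$ rounds. Throughout this run, $|\mu-F_i|\le H_i\sigma$.

Suppose that at the start of some round, at least one eighth of the cells of $Q$ are occupied. For $K\ge K_0$, Lemma 2(b) gives $H_i\sigma\le C_7\varrho^\nu\eta_i^\alpha$ on $Q$, with $C_7$ independent of $\varrho$ and $K$. Since $\nu>1$, we can fix $\varrho$ so small that

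$$H_i\,\sigma\le\varrho\,\eta_i^\alpha/48\quad\text{on }Q. \tag{24}$$

By (23) and (24), $\sigma\le\sigma_{\max}/2$ on $Q$.

Let $x\in Q$ be supported, with trade-off factor $\beta$. Then $\beta$ is finite. Comparing $x$ with a maximiser of $\sigma$ gives

$$4+(\sqrt\beta+H_i)\,\sigma_{\max}/2\ge(\sqrt\beta-H_i)\,\sigma_{\max}.$$

So $\sqrt\beta\le8/\sigma_{\max}+3H_i\le4H_i$. Comparing $x$ with any $x'\in Q$ now gives

$$F_i(x)+5H_i\sigma(x)\ge F_i(x')-H_i\sigma(x').$$

By (24), $F_i(x)\ge\sup_QF_i-\varrho\eta_i^\alpha/8$. Thus $x$ lies in a fixed slab occupying one eighth of $Q$. This slab meets at most $K^d/8+K^{d-1}$ cells.

When the occupied fraction first reaches one eighth, at most $K^d/8+M$ cells are occupied. Afterwards, only cells meeting the slab can be added. Whether or not that fraction is reached, the evaluated points and one reported point meet at most

$$K^d/4+K^{d-1}+M+1$$

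cells. Fix $K\ge\max(K_0,8)$ with $K^d\ge8(M+1)$. This number is then at most $K^d/2$.

**Infinitely many stages are missed.** Condition on the algorithm's random seed and on $u_0,\dots,u_{i-1}$. The run on $F_i$ is then determined, while $u_i$ is still uniform. Let $A_i$ be the event that this run, including its reported point, misses the cell of $u_i$. Its conditional probability is at least $1/2$.

On $A_i$, the runs on $f$ and $F_i$ coincide through round $T_i$. Every evaluated or reported point then has gap at least

$$\eta_i^\alpha\ge c\,T_i^{-\alpha\nu/(d(\nu-\alpha))},$$

where $c$ may depend on $\alpha$ and $M$.

The event $A_i$ is determined by the seed and $u_0,\dots,u_i$. So the probability that $m$ consecutive events all fail is at most $2^{-m}$, and infinitely many $A_i$ occur almost surely. By Fubini's theorem, some fixed sequence $(u_i)$ has this property for almost every seed. The corresponding $f$ proves (8). □

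The argument treats each round separately. Changing the kernel amplitude only rescales $\beta$. The norms of $\mathcal H$ are uniformly equivalent for $\kappa$ in a compact subset of $(0,\infty)$, so all constants can be chosen uniformly there. This justifies the remark after Theorem 2.

## F Proof of Theorem 3

Constants here depend only on $d$. Let $f_0(x)=-\sum_l\sin^2(\pi x_l)$. On $[-1/2,1/2]^d$ we have $4|x|^2\le-f_0(x)\le10|x|^2$.

Take a large integer $m$ and put $K=2^{m+1}$. For $i=2,\dots,m+1$, divide the cube $[2^{-i},2^{1-i})^d$ into $K^d$ congruent half-open cells. This gives $mK^d$ disjoint cells.

Run the algorithm on $f_0$ for $T=\lfloor mK^d/(2M)\rfloor-1$ rounds. It makes at most $mK^d/2$ evaluations. Hence some cell is missed with probability at least $1/2$. Let $i$ be the index of the cube containing that cell.

Obtain $f$ by adding to $f_0$ a cone of height $(40d+2)4^{-i}$ on the ball inscribed in the cell. Put $\varepsilon=4^{-i}$. Then $f^*\ge2\varepsilon$, while $f=f_0\le0$ outside the cell. The runs on $f$ and $f_0$ agree until the cell is visited, so $\Pr(T_\varepsilon\ge T+1)\ge1/2$.

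Since $K2^{-i}\ge1$, the function $f$ admits $\omega(r)=Lr$ with $L=CK2^{-i}$. Therefore $\ell_J$ is comparable to $\varepsilon/L$, and so to $2^{-i}/K$. In particular, $J$ is comparable to $m$.

Outside the cell we have $\Delta(x)\ge4|x|^2$. Thus

$$N_j\le C(L/\ell_j)^{d/2}+(2^{-i}/K)^d\,\ell_j^{-d}.$$

Summing these geometric sequences over $j\le J$ gives $S\le C(L/\ell_J)^{d/2}+C\le CK^d$. For large $m$, it follows that

$$T+1\ge mK^d/(4M)\ge c\,SJ/M.$$

Letting $m$ grow makes $J$ arbitrarily large. □
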